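\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Open Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Mir}{\mathrm{Mir}}
\newcommand{\CK}{\mathrm{C}}
\newcommand{\Xp}{X_{\mathrm{per}}}

\title{Block Complexity and Effective Symbolic Extensions Determine When the Mirror of a Two-Dimensional Sofic Shift Is Sofic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

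\begin{abstract}
Take a sofic shift $X$ on $\Z^2$, draw a horizontal line, and reflect the upper half-planes of $X$ in this line. We prove that the resulting mirror shift is sofic if and only if $X$ has $2^{O(n)}$ patterns of size $n\times n$ and its half-planes, under horizontal translation, are a computable factor of an effective one-dimensional shift. The second condition is automatic when there are $2^{o(n)}$ patterns. In general it can fail, even when every pattern has a description of size $O(n)$ that can be decoded in polynomial time. The proof uses a hash function computed by local rules with a constant number of bits per cell. This gives two further results on sofic shifts with $2^{O(n)}$ patterns. On the plane, they have a covering of finite type in which the border of a square determines the projection of its interior. On the half-plane, all their effective subshifts are sofic.
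\end{abstract}

\section{Introduction}

A shift is a set of colorings of a lattice defined by forbidding finite patterns. It is \emph{of finite type} (an SFT) if finitely many forbidden patterns suffice, \emph{effective} if they can be enumerated by an algorithm, and \emph{sofic} if it is a letter-to-letter projection of an SFT. On $\Z$, sofic shifts are described by finite automata. On $\Z^2$ there is no comparable description, and necessary and sufficient conditions have been developed separately. Most of them compare the information in an $n\times n$ pattern with the length of its border. The model for this comparison is the following classical example.

\begin{example}[the mirror shift]\label{ex:mirror}
Add a \emph{red} letter to an alphabet $\Sigma$ with $|\Sigma|\ge2$. The mirror shift consists of all configurations over $\Sigma$, and of the configurations that have one red row, have no other red letters, and are symmetric about this row. It is not sofic: a square can be filled in $|\Sigma|^{n^2}$ ways, and a border of length $O(n)$ cannot tell the mirror image which filling was used.
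\end{example}

\begin{example}[the mirror of a shift]\label{ex:mirror-x}
Let $X$ be a shift on $\Z^2$ over $\Sigma$, and let $\overline X$ be $X$ turned upside down. Keep those configurations with a red row whose part above this row is a half-plane of $X$. The closure of this set is obtained by adding $X\cup\overline X$. We denote it by $\Mir(X)$.
\end{example}

\noindent\textbf{Necessary conditions.}
The counting argument of Example~\ref{ex:mirror} was generalized by Pavlov~\cite{pavlov} and by Kass and Madden~\cite{km}. Guillon and Jeandel~\cite{gj} recast it as a bound on the communication between two infinite strips. Destombes and Romashchenko~\cite{dr} replaced counting by time-bounded Kolmogorov complexity and obtained non-sofic effective shifts with polynomially many patterns. One of their examples is a subshift of the mirror shift \cite[Example~3]{dr}. As the recent paper~\cite{cgpv} points out, the known proofs of non-soficness for effective shifts rest on measuring the information in patterns.

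\medskip
\noindent\textbf{Sufficient conditions.}
Effective shifts with constant rows are sofic~\cite{as,drs}. So are the effective subshifts of Westrick's shift of distinct squares~\cite{westrick}, and the effective shifts with $O(n^\alpha)$ non-blank letters in each $n\times n$ square, where $\alpha<1$~\cite{destombes}. Callard, Guillon, Paviet Salomon and Vanier~\cite{cgpv} derive these results from one criterion. It asks for a hierarchical description with a sublinear amount of information at each level, and for bounds on the time needed to process it.

\medskip
In this paper we ask when the reflection itself destroys soficness: \emph{if $X$ is sofic, when is $\Mir(X)$ sofic?} The example in~\cite{dr} suggests that the time needed to compress a pattern may matter. But that example does not decide the question, because its red-free part is already non-sofic (Remark~\ref{r:dr}). The sufficient conditions do not decide it either. The critical amount of information is linear, and an arbitrary sofic shift comes with no method of compressing its patterns.

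We give a complete answer in dimension two. For a sofic $X$, the shift $\Mir(X)$ is sofic if and only if
\begin{itemize}
\item $X$ has $2^{O(n)}$ patterns of size $n\times n$, and
\item the upper half-planes of $X$ have an \emph{effective symbolic extension}: they are the image of an effective shift on $\Z$ under a computable map that commutes with horizontal translations.
\end{itemize}
No time bound occurs in this criterion. The second condition holds whenever $X$ has $2^{o(n)}$ patterns. At the critical rate $2^{\Theta(n)}$ it is an obstacle of a different kind from those above. It comes from the theory of symbolic extensions~\cite{bff,bd}, where it is known that a system of finite entropy need not be a factor of any shift. We give a simple sofic $X$ such that $\Mir(\overline X)$ is sofic and $\Mir(X)$ is not, although the two shifts have descriptions of linear size for all patterns. We also give a subshift of the mirror shift that is non-sofic only because none of its symbolic extensions is effective.

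The harder direction is sufficiency, and its main ingredient is a hash function. Given only that a shift has $2^{O(n)}$ patterns, we encode its squares injectively by $O(n)$ bits, using local rules with a constant number of bits per cell. Random linear mixing at each node of a network is the idea of random network coding~\cite{ho}. Here we cannot use independent coefficients in all cells, since a square would then hold $n^2$ coefficients that must themselves be communicated. We show that one coefficient per row is enough.

\begin{remark}
The hash function has two consequences that do not involve mirrors. A sofic shift on $\Z^2$ has $2^{O(n)}$ patterns if and only if it has a covering SFT in which the border of every square determines the projection of its interior. And on the half-plane, every effective subshift of a sofic shift with $2^{O(n)}$ patterns is sofic. The results of \cite{as,drs,westrick,destombes} establish such a hereditary property for particular shifts on the whole plane. We need the boundary line, but we assume nothing about the structure of the sofic shift.
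\end{remark}

Section~\ref{s:prelim} fixes the definitions. We construct the hash function in Section~\ref{s:hash} and prove the hereditary property in Section~\ref{s:hered}. Section~\ref{s:mirror} contains the criterion, in a form that applies to general subshifts of the mirror shift, followed by the examples. Two essentially known lemmas are proven in the Appendix in the form we need.

\section{Preliminaries}\label{s:prelim}

\paragraph{Shift spaces}
The cell $(i,j)$ lies in column $i$ and row $j$; we also call $j$ its height. Shifts are non-empty. A bar denotes reflection in a horizontal line. The \emph{block complexity} $p_X(n)$ is the number of $n\times n$ patterns that occur in configurations of $X$. Logarithms are binary.

A \emph{covering} of a sofic shift is an SFT that projects onto it letter by letter. By passing to a higher block presentation, we can make it a \emph{nearest-neighbor} covering, whose constraints involve only adjacent cells. The \emph{border} of an $n\times n$ square is the ring of $4n+4$ cells around it. If two configurations of a nearest-neighbor SFT agree on the border of a square, we can exchange their parts inside the square. If they agree on a row, we can exchange their parts above that row. Soficness is preserved by products, finite unions and intersections, reflections, and letter-to-letter images and preimages.

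We use the following theorem without proof.

\begin{theorem}[\cite{as,drs}]\label{th:lift}
If $\Omega$ is an effective shift on $\Z$, then the configurations $x$ on $\Z^2$ such that $x(i,j)=a_j$ for some $a\in\Omega$ and all $i,j$ form a sofic shift.
\end{theorem}

\paragraph{Computability}
A subset of a computable product of finite sets is \emph{effectively closed} if its complement is a recursively enumerable union of cylinders. By compactness, emptiness of such a set is semi-decidable. Hence the finite patterns that do not occur in it at a given position can be enumerated, and its projections are effectively closed. As in~\cite{dr}, $\CK^t(P)$ is the length of a shortest program that prints $P$ within $t$ steps.

\paragraph{Shifts on the half-plane}
Let $\N=\{0,1,\ldots\}$. A \emph{half-plane shift} is a non-empty closed set $H\subseteq\Sigma^{\Z\times\N}$ that is invariant under horizontal translations. Its block complexity $p_H(n)$ counts the $n\times n$ patterns that occur in $H$ at any height. We call $H$ \emph{effective} if it is effectively closed. Equivalently, $H$ is defined by an enumerable list of patterns, each forbidden at a prescribed height.

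\begin{definition}
A shift $\cT$ on $\Z^2$ over $\Sigma\cup\{\text{red}\}$ \emph{presents} $H$ if $H$ consists of those $x\in\Sigma^{\Z\times\N}$ that belong to $\cT$ when completed by red letters in all rows $j<0$. A half-plane shift is \emph{sofic} if some sofic shift presents it.
\end{definition}

Sofic half-plane shifts are effective. Their class is closed under products, letter-to-letter projections, and the addition of finitely many local constraints. These constraints may treat row $0$ specially, since the red letters below identify it. Also, if $\pi_0\pi_1\ldots$ is a computable sequence over a finite alphabet, then the single configuration $x(i,j)=\pi_j$ is a sofic half-plane shift. To see this, apply Theorem~\ref{th:lift} to the shift that forbids a red letter followed by a red-free word other than a prefix of~$\pi$.

\begin{notation}
For a shift $X$ on $\Z^2$, let $X^+$ be the set of restrictions of its configurations to $\Z\times\N$. Clearly $p_{X^+}=p_X$.
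\end{notation}

\begin{definition}
A \emph{symbolic extension} of a half-plane shift $H$ is a continuous surjection $\phi:Y\to H$ that commutes with horizontal translations, where $Y\subseteq A^\Z$ is a shift over a finite alphabet. It is \emph{effective} if the graph of $\phi$ is effectively closed.
\end{definition}

By compactness, for each $j$ there is a \emph{radius} $r(j)$ such that $\phi(y)(i,j)$ depends only on the letters of $y$ in $[i-r(j),i+r(j)]$. For an effective extension we can compute a radius, because the statement that a number is a radius asserts the emptiness of an effectively closed set. So an extension is effective exactly when $Y$ is effective and $\phi$ is computable on $Y$.

\section{Block complexity $2^{O(n)}$ allows hashing by local rules}\label{s:hash}

If the border of a square determines its content, then there are only $2^{O(n)}$ possible contents. The next theorem is a converse.

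\begin{theorem}\label{th:rigid}
For a sofic shift $X$ on $\Z^2$ the following are equivalent:
\begin{itemize}
\item[(a)] $p_X(n)=2^{O(n)}$;
\item[(b)] $X$ has a nearest-neighbor covering in which any two configurations that agree on the border of a square have the same projection inside this square.
\end{itemize}
\end{theorem}

We will deduce it from a statement about a linear recurrence.

\begin{notation}
Let $\F$ be a finite field with $q$ elements. A vector in $\F^2$ has \emph{slope} $a$ if it is a non-zero multiple of $(1,a)$. For $a\in\F$ put
\[
N_a(u,w)=(w-au)\cdot(1,a).
\]
The kernel and the image of $N_a$ are both the line $\F\cdot(1,a)$, so $N_a^2=0$. For a row $v\in(\F^2)^\Z$ put
\[
(M_av)(i)=v(i)+N_av(i-1).
\]
The map $M_a$ is invertible, with $(M_a^{-1}v)(i)=v(i)-N_av(i-1)$.
\end{notation}

Given coefficients $a\in\F^\Z$ and a \emph{source} $\delta:\Z^2\to\F$, consider the recurrence
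\begin{equation}\label{eq:rec}
v_{j+1}(i)=(M_{a_j}v_j)(i)+(\delta(i,j),0).
\end{equation}
A solution is \emph{finitely supported} if $v_j(i)=0$ for all but finitely many $(i,j)$. The following proposition says that, for suitable coefficients, a source with few possible patterns cannot cancel the signal that it has emitted.

\begin{proposition}\label{p:key}
Let $c\ge1$ be an integer and $q\ge2^{12c+16}$. For each $m\ge1$, let $\mathcal D_m$ be a set of at most $2^{cm}$ patterns of size $m\times m$ over $\F$. Then there is a shift $\Omega\subseteq\F^\Z$ with the following property. If $a\in\Omega$, and for every $m$ all $m\times m$ patterns of $\delta$ belong to $\mathcal D_m$, then \eqref{eq:rec} has no non-zero finitely supported solution. If $m\mapsto\mathcal D_m$ is computable, then $\Omega$ is effective.
\end{proposition}

We need two lemmas. The \emph{head} of a non-zero row with finite support is its rightmost non-zero entry. The first lemma is the usual ping-pong argument for matrices over a polynomial ring, cf.~\cite{serre}.

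\begin{lemma}\label{l:head}
Let $v$ be a non-zero row with finite support. Either the head of $v$ has slope $a$, or the head of $M_av$ has slope $a$ and lies one column to the right of the head of $v$.
\end{lemma}
\begin{proof}
Let the head of $v$ be in column $d$. Then $M_av$ vanishes to the right of $d+1$, and $(M_av)(d+1)=N_av(d)$. This vector has slope $a$ unless $v(d)$ has slope $a$.
\end{proof}

The second lemma is a form of Levin's lemma on forbidden words, see~\cite{dls,ru}. Its proof is in Appendix~\ref{a:avoid}.

\begin{lemma}\label{l:avoid}
If for each $t\ge1$ at most $(q/4)^t$ words of length $t$ over $\F$ are forbidden, then some sequence in $\F^\Z$ avoids all of them.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:key}]
We show that a non-zero finitely supported solution yields a short description of some factor of $a$. Then we forbid all words that have such a description.

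Let $a$ be arbitrary, let $\delta$ be as in the statement, and let $v$ be a non-zero finitely supported solution. After a horizontal translation, the rightmost column of its support is column $0$. Fix a row $j_*$ with $v_{j_*}(0)\ne0$. Call a row $j$ \emph{$t$-live} if $v_j(i)\ne0$ for some $i>-t$. For $t\ge1$, let $J(t)$ be the maximal interval of $t$-live rows that contains $j_*$. These intervals are non-empty, increase with $t$, and have bounded length.

Let $t$ be the least power of two such that $|J(2t)|<t$. Then $t\ge2$, and the minimality of $t$ gives
\begin{equation}\label{eq:scale}
t/2\le|J(t)|\le|J(2t)|<t.
\end{equation}
Let $j_0$ and $j_1$ be the rows just below and just above $J(2t)$. Then $j_1-j_0\le t$, and both $v_{j_0}$ and $v_{j_1}$ vanish in the columns $i>-2t$. Let $W\in\mathcal D_{2t+1}$ be the pattern of $\delta$ on $[-2t+1,1]\times[j_0,j_0+2t]$.

\begin{claim}\label{c:sweep}
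Let $j_0\le j<j_1$.
\begin{itemize}
\item[(i)] From $W$ and $a_{j_0},\ldots,a_{j-1}$ we can compute $v_j$ in the columns $i>-t$.
\item[(ii)] From $W$, $j_1-j_0$ and $a_{j+1},\ldots,a_{j_1-1}$ we can compute $M_{a_j}v_j$ in the columns $i>-t$.
\end{itemize}
\end{claim}
\begin{proof}[Proof of Claim~\ref{c:sweep}]
All rows $v_j$ vanish for $i>0$, and all rows $M_{a_j}v_j$ vanish for $i>1$. For (i), start from $v_{j_0}$, which is known for $i>-2t$, and apply \eqref{eq:rec}. Each step loses one column on the left, and there are fewer than $t$ steps. For (ii), start from $v_{j_1}$ and go downward. Subtracting the source from $v_{j+1}$ gives $M_{a_j}v_j$ and does not require $a_j$. Applying $M_{a_j}^{-1}$ then gives $v_j$, again with the loss of one column on the left.
\end{proof}

For $j\in J(t)$ the head of $v_j$ lies in a column $i>-t$. Say that such a row is of the \emph{first kind} if this head has slope $a_j$, and of the \emph{second kind} otherwise. For a row of the first kind, the data in~(i) determine $a_j$. For a row of the second kind, the data in~(ii) determine $a_j$, by Lemma~\ref{l:head}. By \eqref{eq:scale}, there is a set $S$ of at least $t/4$ rows of the same kind.

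So the word $a_{j_0}\ldots a_{j_0+t-1}$ can be reconstructed by one algorithm from
\begin{itemize}
\item the pattern $W$, the number $j_1-j_0$, and the kind of the rows in $S$,
\item the set $S-j_0\subseteq\{0,\ldots,t-1\}$, and
\item the letters of this word in the at most $3t/4$ positions outside $S$.
\end{itemize}
The algorithm goes through the rows upward for the first kind and downward for the second kind. It reads each missing letter as the slope of a head.

For each power of two $t\ge2$, let $\mathcal B_t$ be the set of all words that this algorithm produces from data of the above form. We discard the data on which it fails to find a head with a slope. Then
\[
|\mathcal B_t|\le2^{c(2t+1)}\cdot t\cdot2\cdot2^t\cdot q^{3t/4}\le\bigl(2^{3c+2}q^{3/4}\bigr)^t\le(q/4)^t.
\]
The set $\mathcal B_t$ depends only on $\mathcal D_{2t+1}$ and can be computed from it. Let $\Omega$ be defined by forbidding the words of all $\mathcal B_t$. It is non-empty by Lemma~\ref{l:avoid}, and we have shown that it has the required property.
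\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
Condition (b) implies (a) by counting borders. Conversely, let $p_X(m)\le2^{cm}$ for an integer $c\ge1$ and all $m$. Since $X$ is effective, we can eliminate inadmissible $m\times m$ patterns until at most $2^{cm}$ candidates remain. Identify the alphabet with a subset of a large enough field $\F$, and let $\mathcal D_m$ be the set of differences of two candidates. Proposition~\ref{p:key}, with $2c$ in place of $c$, gives an effective shift $\Omega$.

Consider an SFT with three layers. The first covers a configuration $x\in X$. The second covers a configuration with constant rows given by some $a\in\Omega$ (Theorem~\ref{th:lift}). The third is a solution $v$ of \eqref{eq:rec} with source $x$. This SFT projects onto $X$, since we can put $v_0=0$ and solve the recurrence in both directions.

Suppose that two of its configurations differ in finitely many cells. Then they have the same $a$, and $v-v'$ is a finitely supported solution with source $x-x'$. Hence $v=v'$, and \eqref{eq:rec} gives $x=x'$. This property survives the passage to a nearest-neighbor presentation. Exchanging the interiors of squares with equal borders now gives~(b).
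\end{proof}

In the next section we use the same hash function on an isolated square.

\begin{corollary}\label{cor:hash}
Let $H$ be a half-plane shift with $p_H(n)=2^{O(n)}$, and identify its alphabet with a subset of a large enough field $\F$. For every $n$ there are $a_0,\ldots,a_{n-1}\in\F$ with the following property. Put $v_0=0$ and apply \eqref{eq:rec} with a source equal to a pattern $P$ on $[0,n)^2$ and to zero elsewhere. Then $P\mapsto v_n$ is injective on the $n\times n$ patterns of $H$.
\end{corollary}
\begin{proof}
Let $p_H(m)\le2^{cm}$. Let $\mathcal D_m$ consist of the $m\times m$ patterns that equal the difference of two patterns of $H$ on some sub-rectangle and vanish outside it. A rectangular pattern of $H$ with sides at most $m$ is the lower left corner of an $m\times m$ pattern of $H$. So $|\mathcal D_m|\le m^4\,2^{2cm}\le2^{(2c+4)m}$, and we can take $a\in\Omega$ from Proposition~\ref{p:key}.

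Suppose that $P$ and $P'$ give the same $v_n$. Extend $v-v'$ by zero to the rows outside $[0,n]$. This is a finitely supported solution with source $P-P'$. Therefore it is zero, and $P=P'$.
\end{proof}

\section{On the half-plane, block complexity $2^{O(n)}$ makes soficness hereditary}\label{s:hered}

\begin{theorem}\label{th:hered}
Let $H$ be a sofic half-plane shift with $p_H(n)=2^{O(n)}$. Then every effective half-plane shift $G\subseteq H$ is sofic.
\end{theorem}

We will arrange that row $2^k$ holds an injective encoding of all rows beneath it, over an alphabet that does not depend on $k$. From time to time we copy this encoding to a separate layer and compare it with a blacklist. A comparison may take very many rows. This does no harm, since we start the next one only when it has finished.

\begin{proof}
Let $p_H(n)\le2^{cn}$. Choose $\F$ as in Corollary~\ref{cor:hash}, with $q>2^{2c}$, and put $\Gamma=\F^6$. Let $\mathcal L_k$ be the set of restrictions of the configurations of $H$ to $[0,2^k)^2$.

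\smallskip
\underline{Step 1: fingerprints.}
We define maps $f_k$ from patterns of size $2^k\times2^k$ to words in $\Gamma^{2^k}$. They depend on parameters attached to the rows $j\ge1$: an element $a_j\in\F$ and a linear form $\rho_j:\Gamma\to\F$.

Let $f_0(\sigma)=(\sigma,0,0,0,0,0)$. Suppose that $f_k$ is defined, and let $n=2^k$. Take a pattern $P$ on $[0,n)^2$ and a pattern $Q$ on $[0,n)\times[n,2n)$. Put $v_n=0$ and $z_n=0$, and for $n\le j<2n$ let
\begin{equation}\label{eq:reg}
\begin{aligned}
v_{j+1}(i)&=v_j(i)+N_{a_j}v_j(i-1)+(Q(i,j),0),\\
z_{j+1}(i)&=z_j(i-1)+\rho_j\bigl(f_k(P)(i)\bigr).
\end{aligned}
\end{equation}
In both lines the last term is zero for $i\notin[0,n)$. The rows $v_j$ and $z_j$ vanish outside $[0,2n)$. We \emph{fold} them into the word in $\Gamma^n$ whose $i$-th letter is
\[
\bigl(v_j(i),\,z_j(i),\,v_j(2n-1-i),\,z_j(2n-1-i)\bigr).
\]
Let $g_k(P,Q)$ be the folded word for $j=2n$. For a $2n\times2n$ pattern, define $f_{k+1}$ as the concatenation of the values of $g_k$ on its left half and on its right half.

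\begin{claim}\label{c:inj}
We can compute the parameters, and finite sets $L_k\supseteq\mathcal L_k$, so that $f_k$ is injective on $L_k$ for every $k$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{c:inj}]
The map $f_0$ is injective. Assume the claim for $k$. By Corollary~\ref{cor:hash}, for some $a_n,\ldots,a_{2n-1}$ the row $v_{2n}$ determines $Q$ among the patterns of $H$.

Next choose $\rho_n,\ldots,\rho_{2n-1}$ uniformly at random; this is the standard hashing by convolution. Write the six components of $f_k(P)$ as polynomials $F_1,\ldots,F_6\in\F[\lambda]$. Then $\sum_i z_{2n}(i)\lambda^i=\sum_{s=1}^6R_sF_s$, where the $R_s$ are independent uniformly random polynomials of degree less than $n$. Two different patterns in $\mathcal L_k$ differ in some $F_s$. Once the other five random polynomials are fixed, at most one value of $R_s$ gives these patterns the same $z_{2n}$. So they collide with probability at most $q^{-n}$. There are at most $2^{2cn}<q^n$ pairs, and hence for some choice of the forms $z_{2n}$ determines $P\in\mathcal L_k$.

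The two lower quarters of a pattern in $\mathcal L_{k+1}$ belong to $\mathcal L_k$. So with these parameters $f_{k+1}$ is injective on $\mathcal L_{k+1}$. To find suitable parameters, enumerate the patterns outside $\mathcal L_{k+1}$. Stop as soon as one of the finitely many choices makes $f_{k+1}$ injective on the remaining patterns, and let $L_{k+1}$ be the set of these patterns.
\end{proof}

\underline{Step 2: blacklists and the program.}
Enumerate the forbidden patterns of $G$ for $k$ steps. Call a pair $P,P'\in L_k$ \emph{bad} if the rectangle formed by $P$ and $P'$ side by side contains one of the enumerated patterns at its prescribed height. Let $\mathcal W_k$ be the set of words $f_k(P)f_k(P')$ over all bad pairs. This set can be computed from $k$. By Claim~\ref{c:inj}, a pair in $\mathcal L_k$ is bad if and only if its word belongs to $\mathcal W_k$.

Choose a computable sequence $1\le k_1<k_2<\cdots$ with
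\[
2^{k_{s+1}}>2^{k_s}+2\cdot2^{k_s}\cdot|\mathcal W_{k_s}|.
\]
We define a \emph{program} $\pi_0\pi_1\ldots$ with one instruction per row. For $j\ge1$, the instruction $\pi_j$ contains $a_j$ and $\rho_j$. It also says whether $j$ is a power of two and whether $j$ is one of the numbers $2^{k_s}$. Finally, starting from row $2^{k_s}$, the instructions spell out all words of $\mathcal W_{k_s}$, one letter per row, with the first and the last letter of each word flagged. This ends before row $2^{k_{s+1}}$. The program is a computable sequence over a finite alphabet.

\smallskip
\underline{Step 3: local rules.}
Take the product of $H$ with the half-plane whose row $j$ is filled with $\pi_j$. It is sofic. Let $x$ denote its first component. We add four layers, which are blank wherever they are not described. The rows $2^k\le j<2^{k+1}$ form \emph{band} $k$.

\emph{Blocks.} In band $k$ the columns are divided into blocks of length $2^k$, with a mark on the first column of each block. In band $0$ all cells are marked. Within a band, marks are copied upward. An auxiliary bit is constant on each block and alternates between adjacent blocks. On entering the next band, a mark is kept if and only if this bit is $0$.

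\emph{Fingerprints and registers.} Each cell of a band holds two letters of $\Gamma$, a fingerprint letter and a register letter. Fingerprint letters are copied upward within a band; in band $0$ they equal $f_0(x(i,0))$. The register letters of a block in row $j$ form the folded word of $(v_j,z_j)$. They are zero in the first row of the band and then follow \eqref{eq:reg}, where $Q$ is read from $x$ and $f_k(P)$ from the fingerprint letters. This is a local rule: entries $i-1$ and $i$ are stored in adjacent cells or, at the right end of a block, in the same cell. The result of the last step in a band is written into the fingerprint letters of the next band.

By induction on $k$, the fingerprint letters of a block in band $k$ spell $f_k(P)$, where $P\in\mathcal L_k$ is the square of $x$ beneath this block.

\emph{Archive.} In the rows $2^{k_s}$, this layer is a copy of the block marks and the fingerprint letters. In every other row $j\ge1$ it is a copy of its own previous row.

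\emph{Tokens.} In a row that spells the first letter of a word, there is a token exactly at each archived mark. A token \emph{matches} if the archived letter in its cell equals the letter spelled in its row. In a row $j$ that spells a later letter of a word, the cell $(i,j)$ has a token if and only if $(i-1,j-1)$ has a matching token. We forbid a matching token in a row that spells the last letter of a word.

\smallskip
\underline{Step 4: correctness.}
For every $x\in H$ we can fill in the block layer, and then the other three layers are determined. The only rule that can fail is the final prohibition. It fails exactly when, for some $s$, two adjacent blocks of band $k_s$ carry a word of $\mathcal W_{k_s}$, that is, when the squares beneath them form a bad pair.

If $x\in G$, this never happens. If $x\notin G$, then $x$ contains a forbidden pattern. For large $s$ this pattern is enumerated within $k_s$ steps and lies beneath two adjacent blocks of band $k_s$, however the blocks are placed. So the sofic half-plane shift that we have constructed projects onto $G$.
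\end{proof}

\section{Mirrors}\label{s:mirror}

\subsection{The criterion}

Call a subshift $\cS$ of the mirror shift \emph{symmetric} if $\overline\cS=\cS$ and some configuration of $\cS$ has a red row. It is enough to study these. Indeed, any subshift $\cS$ in which a red row occurs is the union of its red-free part and the symmetric subshift $\cS\cap\overline\cS$, and it is sofic if and only if both parts are.

\begin{notation}
Let $\cS$ be symmetric. Its \emph{one-sided version} $\cS^\uparrow$ is obtained by painting red everything below the red row, keeping the red-free configurations, and adding the entirely red configuration. The half-plane shift presented by $\cS^\uparrow$ is denoted by $H(\cS)$.
\end{notation}

The shift $\cS^\uparrow$ has all the constraints of $\cS$ except the reflection. The next theorem says exactly what the reflection adds.

\begin{theorem}\label{th:main}
A symmetric subshift $\cS$ of the mirror shift on $\Z^2$ is sofic if and only if
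\begin{itemize}
\item[(i)] $\cS^\uparrow$ is sofic,
\item[(ii)] $H(\cS)$ has block complexity $2^{O(n)}$, and
\item[(iii)] $H(\cS)$ has an effective symbolic extension.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $X$ be a sofic shift on $\Z^2$. Then $\Mir(X)$ is sofic if and only if $p_X(n)=2^{O(n)}$ and $X^+$ has an effective symbolic extension.
\end{corollary}
\begin{proof}
We have $H(\Mir(X))=X^+$, so only (i) needs checking. Add to $X$ a layer that marks a lower half-plane, possibly empty or the whole plane. Paint the marked cells red, and take the union with $\overline X$. The result is $\Mir(X)^\uparrow$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $H=H(\cS)$.

\emph{Necessity.} Let $\cS$ be sofic, with a nearest-neighbor covering $\hat\cS$ over an alphabet $A$. Label each non-red cell ``upper'' or ``lower''. Require adjacent non-red cells to have the same label, and require each red cell to have an upper cell above it and a lower cell below it. Painting the lower cells red gives $\cS^\uparrow$, which proves~(i).

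For (ii), take two $n\times n$ squares with equal borders in configurations of $\hat\cS$, each lying above a red row. Put the interior of the first square into the second one. The projection of the second configuration does not change below its red row, so by symmetry it does not change at all. Thus the two squares have the same projection, and $p_H(n)\le|A|^{4n+4}$.

For (iii) we apply to half-planes an argument that Guillon and Jeandel use for common factors of one-dimensional shifts \cite[Theorem~2]{gj}. Consider the configurations of $\hat\cS$ whose projection has its red row at height $-1$. To each of them assign the pair $(y,x)$, where $y\in A^\Z$ is its row $-1$ and $x\in H$ is the projection of its upper half-plane. These pairs form an effectively closed set, invariant under horizontal translations. Suppose that two configurations give $(y,x)$ and $(y,x')$. Join the upper part of the first to the lower part of the second. The projection of the result is symmetric, so $x=x'$. Hence the set of pairs is the graph of a map onto $H$. This map is continuous because its graph is compact.

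\emph{Sufficiency.} Let $\phi:Y\to H$ be an effective symbolic extension, with $Y\subseteq A^\Z$. Let $H'$ be the product of $H$ with the set of half-planes over $A$ that have constant columns; we identify the latter with $A^\Z$. By (i) and (ii), $H'$ is sofic and has block complexity $2^{O(n)}$. The set
\[
G=\{(\phi(y),y):y\in Y\}\subseteq H'
\]
is effective. By Theorem~\ref{th:hered}, it is presented by a sofic shift $\cT$. Intersecting $\cT$ with the preimage of $\cS^\uparrow$, we may assume that erasing the letters of $A$ maps $\cT$ into $\cS^\uparrow$. In particular, the red cells of a configuration of $\cT$ form a lower half-plane, the empty set, or the whole plane.

Consider pairs $(t,t')\in\cT\times\overline\cT$ in which no cell is non-red in both components. Call a cell \emph{upper} if it is non-red in $t$, \emph{lower} if it is non-red in $t'$, and \emph{middle} otherwise. Forbid an upper cell adjacent to a lower one. Require each middle cell to have an upper cell above it and a lower cell below it, both with the same letter of $A$. Project the middle cells to red, and all other cells to their letter of $\Sigma$.

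If there is no middle cell, the projection is a red-free configuration of $\cS$ or the reflection of one, so it belongs to $\cS$. Otherwise there is exactly one middle row, and its two sides carry the same $y\in Y$. They therefore project to $\phi(y)$ and to its reflection. Since $\phi$ is onto, every configuration of $\cS$ with a red row arises in this way. Taking the union with the red-free part of $\cS^\uparrow$, which is sofic, we obtain~$\cS$.
\end{proof}

The criterion also applies to the semi-mirror shifts of~\cite{dr}, where equality is replaced by inclusion. For a shift $X$ over $\{0,1\}$, let $\Mir_\le(X)$ consist of all binary configurations and of the following configurations with a red row. The lower half-plane is the reflection of some $x\in X^+$, and the upper one is any binary $x'$ with $x'\ge x$ in every cell.

\begin{corollary}\label{cor:semi}
For a sofic binary shift $X$ on $\Z^2$, the shift $\Mir_\le(X)$ is sofic if and only if $\Mir(X)$ is sofic.
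\end{corollary}
\begin{proof}
If $\Mir(X)$ is sofic, use it as a hidden layer, with cells labelled upper and lower as above. Require the visible letter to be at least the hidden one in upper cells, and equal to it in all other cells. Adding all binary configurations gives $\Mir_\le(X)$.

Conversely, the intersection of $\Mir_\le(X)$ with its reflection is a symmetric subshift $\cS$ with $H(\cS)=X^+$. If it is sofic, then $X^+$ satisfies (ii) and (iii), and Corollary~\ref{cor:main} applies.
\end{proof}

\subsection{Subexponential block complexity}

Say that a half-plane shift has \emph{zero entropy} if, for each fixed $k$, it has $2^{o(m)}$ patterns on $[0,m)\times[0,k)$. Systems of zero entropy are known to have symbolic extensions~\cite{bff}. We need an effective version, which is proven in Appendix~\ref{a:zero}.

\begin{lemma}\label{l:zero}
A half-plane shift $H$ of zero entropy has a symbolic extension. If $H$ is effective, the extension can be chosen effective.
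\end{lemma}

\begin{corollary}\label{cor:subexp}
If $X$ is a sofic shift on $\Z^2$ with $p_X(n)=2^{o(n)}$, then $\Mir(X)$ is sofic.
\end{corollary}
\begin{proof}
The half-plane shift $X^+$ is effective and has zero entropy. Apply Lemma~\ref{l:zero} and Corollary~\ref{cor:main}.
\end{proof}

For the shift with at most one letter $1$, Corollaries~\ref{cor:semi} and~\ref{cor:subexp} give the soficness of \cite[Example~$5''$]{dr}.

\begin{remark}\label{r:dr}
Corollary~\ref{cor:subexp} is consistent with \cite[Example~3]{dr}. The red-free part of that example is an effective shift $\cS_0$ of polynomial block complexity that has $n\times n$ patterns with $\CK^{2^{n^3}}(P)=\Omega(n^{1.5})$ for arbitrarily large $n$. A variant of the border argument of~\cite{dr} shows that in a sofic shift $X$ every admissible $n\times n$ pattern satisfies
\[
\CK^{2^{O(n^2)}}(P)\le\log p_X(n)+O(n).
\]
Indeed, take the border of an occurrence of $P$ in a nearest-neighbor covering, and list the distinct projections of all its fillings by exhaustive search. All of them occur in $X$, so the border and an index of $\lceil\log p_X(n)\rceil$ bits specify $P$.

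Hence neither $\cS_0$ nor $\cS_0\cup\overline{\cS_0}$ is sofic, before any mirror is added. The shift $\Mir(\cS_0)$ satisfies (ii) and, by Lemma~\ref{l:zero}, also (iii). It violates only~(i).
\end{remark}

\begin{notation}
For a half-plane shift $G\subseteq X^+$, let $\Mir(X,G)$ be the subshift of $\Mir(X)$ in which the half-plane above a red row must belong to $G$. If $X$ and $G$ are sofic, it satisfies~(i). To see this, intersect $\Mir(X)^\uparrow$ with a sofic shift presenting $G$, and add $X$, $\overline X$ and the red configuration.
\end{notation}

\begin{example}[only condition (ii) fails]
Let $X$ be the full binary shift. Let $G$ consist of the half-planes whose letters $1$ all lie in some cone $\{(i,j):|i-i_0|\le j\}$. It is sofic: mark at most one cell of row $0$, and let the marks spread upward by one column in each direction per row. It has zero entropy, so $\Mir(X,G)$ satisfies (i) and (iii). But $p_G(n)=2^{n^2}$.
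\end{example}

\subsection{The critical growth rate}

We now show that condition (iii) does not follow from the other two.

\begin{example}[the shift of periodic rows]\label{ex:per}
In a configuration of $\Xp$, every row is either \emph{blank} or \emph{written}, that is, filled with letters $0$ and $1$. If $j<j'$ are consecutive written rows, then row $j$ must have period $j'-j$.

This shift is sofic. Let each blank cell carry two hidden bits, one moving up and one moving diagonally up and to the right. A written cell sends its own letter in both directions and requires the two bits that it receives to be equal.

To describe an $n\times n$ pattern, we give the set of its written rows, its highest written row, and one period of every other written row. These periods add up to less than $n$. So $3n$ bits suffice, and $p_{\Xp}(n)\le8^n$.
\end{example}

\begin{proposition}\label{p:per}
The shift $\Mir(\overline{\Xp})$ is sofic, and the shift $\Mir(\Xp)$ is not.
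\end{proposition}

The negative part uses the mechanism behind the examples of~\cite{bff}. A row with a very long period looks locally like an arbitrary row, so an extension must reserve room for it. A higher row then needs room of its own, and so on.

\begin{lemma}\label{l:accum}
Let $G\subseteq\Xp^+$ have a symbolic extension $\phi:Y\to G$, with $Y\subseteq A^\Z$ and radii $r(j)$. Let $h_1<\dots<h_{m+1}$ be heights whose gaps $d_k=h_{k+1}-h_k$ satisfy
\begin{equation}\label{eq:gaps}
d_k\ge4r(h_k)\quad\text{and}\quad d_1\mid d_2\mid\dots\mid d_m.
\end{equation}
If $G$ contains all half-planes of $\Xp^+$ whose written rows are exactly $h_1,\ldots,h_{m+1}$, then $\log|A|\ge m/2$.
\end{lemma}
\begin{proof}
For words $w_l\in\{0,1\}^{d_l}$, let $Y(w_1,\ldots,w_k)$ be the set of $y\in Y$ such that, for each $l\le k$, row $h_l$ of $\phi(y)$ is the periodic repetition of $w_l$ aligned at column $0$. This set is non-empty and invariant under translation by $d_k$. For $k=0$ we take all of $Y$. Let $\nu_d(\cdot)$ be the number of restrictions of the elements of a set to $[0,d)$. We prove, for $k=m,\ldots,1$ and all choices of the words, that
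\begin{equation}\label{eq:acc}
\nu_{d_k}\bigl(Y(w_1,\ldots,w_k)\bigr)\ge2^{(m-k)d_k/2}.
\end{equation}
For $k=m$ this is trivial. Assume it for $k$. The restriction of $y$ to $[0,d_k)$ determines the middle $d_k-2r(h_k)\ge d_k/2$ letters of $w_k$. Words $w_k$ that differ in these letters give disjoint sets of restrictions. Therefore
\begin{equation}\label{eq:acc2}
\nu_{d_k}\bigl(Y(w_1,\ldots,w_{k-1})\bigr)\ge2^{(m-k+1)d_k/2}.
\end{equation}
If $k>1$, cut $[0,d_k)$ into intervals of length $d_{k-1}$. By translation invariance, the set in \eqref{eq:acc2} satisfies $\nu_{d_k}\le(\nu_{d_{k-1}})^{d_k/d_{k-1}}$, and we get \eqref{eq:acc} for $k-1$. For $k=1$, inequality \eqref{eq:acc2} gives $|A|^{d_1}\ge2^{md_1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:per}]
For any radii, we can choose arbitrarily many heights satisfying \eqref{eq:gaps}, one after another. By Lemma~\ref{l:accum}, $\Xp^+$ has no symbolic extension. So $\Mir(\Xp)$ is not sofic.

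Now let $H=(\overline{\Xp})^+$. In a half-plane of $H$ the lowest written row is arbitrary. Every other written row has as a period its distance to the previous written row. Let $H_0\subseteq H$ consist of the half-planes whose lowest written row, if there is one, contains only zeros. This half-plane shift is effective. It has finitely many restrictions to each strip $\Z\times[0,k)$, so it has an effective symbolic extension by Lemma~\ref{l:zero}.

Writing a given sequence into the lowest written row, if there is one, is a computable map from $H_0\times\{0,1\}^\Z$ onto $H$ that commutes with translations. Hence $H$ also has an effective symbolic extension, and Corollary~\ref{cor:main} applies.
\end{proof}

\begin{remark}
The necessary conditions discussed in the introduction do not detect that $\Mir(\Xp)$ is non-sofic. All its $n\times n$ patterns satisfy $\CK^{\mathrm{poly}(n)}(P)=O(n)$. So all computable and exp-time computable epitomes obey the bounds of~\cite{dr}. Its block complexity is $2^{O(n)}$, so the theorems of~\cite{pavlov,km} do not apply. For the same reason its strips have uniformly bounded entropy, and the condition of \cite[Proposition~5.1]{gj} holds.

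The same failure occurs over an SFT. The covering in Example~\ref{ex:per} has block complexity $2^{O(n)}$, since a square pattern is determined by its projection, its bottom row and its left column. The mirror of this covering projects onto $\Mir(\Xp)$, so it is not sofic.
\end{remark}

The last example shows that the word ``effective'' cannot be dropped from Theorem~\ref{th:main}.

\begin{example}[a symbolic extension exists, but no effective one]
Let $E_e$ be the set of integers $h$ that the $e$-th Turing machine prints, in binary, within its first $h$ steps. Let $F_{e,m}$ consist of the $m$ smallest elements of $E_e\cap[e+m,\infty)$, or of all of them if there are fewer. Membership in $F_{e,m}$ is decidable, uniformly in $e$ and $m$. Let $G$ be the set of half-planes in $\Xp^+$ whose set of written heights is contained in some $F_{e,m}$.

A height $h$ can belong only to the finitely many sets $F_{e,m}$ with $e+m\le h$. So a half-plane of $\Xp^+$ is in $G$ if and only if every finite set of its written heights lies in some $F_{e,m}$, and for a finite set this is decidable. Thus $G$ is an effective half-plane shift. It is sofic by Theorem~\ref{th:hered}, and $\Mir(\Xp,G)$ satisfies (i) and (ii).

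We show that $G$ has a symbolic extension. For each $k$ there is a bound $b(k)$ such that a half-plane of $G$ with a written row below $k$ has all its written rows below $b(k)$. Let $G_0\subseteq G$ consist of the half-planes whose highest written row, if there is one, contains only zeros. The bound $b$ shows that $G_0$ is closed and has finitely many restrictions to each strip. It also shows that writing a given sequence into the highest written row is a continuous map from $G_0\times\{0,1\}^\Z$ onto $G$. It remains to apply Lemma~\ref{l:zero} to $G_0$.

Suppose now that $G$ has an effective symbolic extension, over an alphabet $A$. Its radii can be computed. So some machine, say the $e$-th, prints an infinite sequence $h_1<h_2<\cdots$ that satisfies \eqref{eq:gaps}. By taking each new term large compared with the time already spent, we make it print $h_k$ within $h_k$ steps. Then $F_{e,m+1}$ consists of $m+1$ consecutive terms of this sequence. Lemma~\ref{l:accum} gives $\log|A|\ge m/2$ for every $m$, which is impossible. Hence $\Mir(\Xp,G)$ is not sofic.
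\end{example}

\section{Conclusion}

In dimension two, reflecting a sofic shift can destroy soficness for exactly two reasons: the shift has too many square patterns, or its half-planes have no effective symbolic extension. The time needed to compress patterns is not a third reason, because local rules can hash any shift of block complexity $2^{O(n)}$.

Our proofs have two limitations. Theorem~\ref{th:hered} uses the boundary line to run its tests one after another. Proposition~\ref{p:key} uses one coefficient per row, which matches the size of a border only in dimension two.

\begin{problem*}
Is every effective subshift of a sofic shift on $\Z^2$ with block complexity $2^{O(n)}$ sofic? Does Theorem~\ref{th:rigid} hold on $\Z^d$ for $d\ge3$, with the bound $2^{O(n^{d-1})}$?
\end{problem*}

\appendix

\section{Proof of Lemma~\ref{l:avoid}}\label{a:avoid}

Let $n_\ell$ be the number of words of length $\ell$ with no forbidden factor, so that $n_0=1$. We show by induction that $n_{\ell+1}\ge(q/2)\,n_\ell$. Append a letter to such a word of length $\ell$. If a forbidden factor appears, it is a suffix, and the prefix before it has no forbidden factor. Using the induction hypothesis, we get
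\[
n_{\ell+1}\ge q\,n_\ell-\sum_{t=1}^{\ell+1}(q/4)^t\,n_{\ell+1-t}
\ge q\,n_\ell-n_\ell\sum_{t\ge1}(q/4)^t(2/q)^{t-1}=\frac q2\,n_\ell.
\]
So there are arbitrarily long words with no forbidden factor, and compactness gives a bi-infinite sequence. \qed

\section{Proof of Lemma~\ref{l:zero}}\label{a:zero}

We store the strip of height $k$ on an arithmetic progression of density $2^{-k}$.

For each $k\ge1$, choose a multiple $m_k$ of $2^k$ and a set of at most $2^{m_k/2^k}$ patterns on $[0,m_k)\times[0,k)$ that includes all those of $H$. This is possible because $H$ has zero entropy. If $H$ is effective, we find these objects by enumerating the inadmissible patterns for all widths in parallel. Assign distinct binary codewords of length $m_k/2^k$ to the chosen patterns.

A \emph{layout} is a sequence of integers $t_k\in[0,m_k)$, $k\ge1$, such that the progressions $t_k+2^k\Z$ are pairwise disjoint. Layouts exist, because the complement of the first $k-1$ progressions always consists of two classes modulo $2^k$. Say that $y\in(\{0,1\}^3)^\Z$ \emph{encodes} $x\in H$ with a given layout if, for each $k$, the letters of $y$ on $t_k+2^k\Z$ satisfy the following:
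\begin{itemize}
\item the first bit equals $k\bmod2$;
\item the second bit equals $1$ exactly on $t_k+m_k\Z$;
\item for each $t\in t_k+m_k\Z$, the third bits in $[t,t+m_k)$ spell the codeword of the pattern of $x$ on $[t,t+m_k)\times[0,k)$.
\end{itemize}
Every $x\in H$ has an encoding.

The sequence $y$ determines the layout. Suppose that the first $k-1$ progressions are known. Of the two remaining classes modulo $2^k$, only the $k$-th progression has its first bit constantly equal to $k\bmod2$, since the other class contains the next progression. The second bit then gives $t_k$. It follows that $y$ encodes at most one $x$.

The triples (layout, $y$, $x$) that satisfy these conditions form a compact set, which is effectively closed if $H$ is effective. Its projection to the pairs $(y,x)$ has the same properties and is invariant under translations. This projection is the graph of the required extension. \qed

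\end{document}
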